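# How Many Moments Does Indirect Adaptive Asynchronous Value Iteration Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Indirect adaptive asynchronous value iteration backs up states in an arbitrary order, each time using the latest estimate of the model. Gullapalli and Barto (1994) showed that on a finite discounted problem the order has no effect on the limit. We ask whether this remains true when the look-up table can grow without bound. The answer depends on how many moments the rewards have. On a countable Markov chain with discount factor $\gamma$, more than $1/(1-\gamma)$ moments ensure convergence for every fair order of backups, and a constant fraction of that number is necessary. With fewer, the values can be unbounded although the chain is positive recurrent, the rewards are independent and identically distributed, and the exact solution of the estimated model converges. For example, finite variance suffices when $\gamma<1/2$ and does not suffice when $\gamma>\sqrt6/\pi$. With $m$ actions and $\gamma$ near one, the number of moments needed is of order $(1+\ln m)/(1-\gamma)$.

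# 1 INTRODUCTION

An agent that does not know its environment can estimate a Markovian Decision Problem (MDP) from experience while running value iteration (VI) on the estimate. Solving each new model is expensive, so methods such as adaptive real-time dynamic programming (ARTDP) (Barto, Bradtke, & Singh, 1995) and prioritized sweeping (Moore & Atkeson, 1993) back up only a few states at a time. Gullapalli and Barto (1994) justified this practice for finite discounted MDPs: if the estimates converge and no state is neglected, the values converge to the optimal ones.

The table kept by such an algorithm is generally not the value function of any one of the estimated models. Each entry reflects the data available when it was last backed up, and the times of the backups may themselves depend on the data. In a finite MDP this eventually stops mattering, because all the estimates become accurate. If new states keep appearing, as in a queue with an unlimited buffer, some entries rest on a handful of observations at every stage of learning. Can the order of the backups then prevent convergence?

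We show that it can, and we determine up to a constant factor how many moments of the rewards are needed to exclude this. The number grows in proportion to the horizon $1/(1-\gamma)$. In contrast, one moment is enough for the non-adaptive algorithm. On a positive recurrent chain, one moment is also enough for an agent that solves every estimated model exactly.

# 2 MDPS WITH COUNTABLY MANY STATES

We consider a countable state set $S$, a set of $m$ actions, and $0<\gamma<1$. The agent keeps the usual estimates: observed transition frequencies $\hat P_t^a(i,j)$ and average rewards $\hat r_t(i,a)$. Starting from a bounded $V_1$, at step $t$ it chooses a set $B_t\subseteq S$ and computes

$$
V_{t+1}(i)=\begin{cases}(T_tV_t)(i)&\text{if } i\in B_t,\\ V_t(i)&\text{otherwise,}\end{cases}
\qquad
(T_tV)(i)=\max_a\Big\{\hat r_t(i,a)+\gamma\sum_j\hat P^a_t(i,j)V(j)\Big\}.
$$

The *schedule* $(B_t)$ is *fair* if each state belongs to infinitely many $B_t$. We write $V^*$ for the optimal value function and $V_t^*$ for that of the estimated model, the *certainty equivalence* value function.

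We say that an MDP *has $p$ moments* if, for each starting state, the $p$th absolute moment of the $k$th reward is bounded by a polynomial in $k$, uniformly over policies. This covers rewards with uniformly bounded $p$th moments as well as many unbounded reward functions. One moment makes the non-adaptive algorithm converge under every fair schedule (Appendix A.1, item 4).

Synchronous VI with converging parameters was studied by Federgruen and Schweitzer (1981). Adaptive methods for infinite state sets were given by Hernández-Lerma and Marcus (1985) and, for unbounded costs, by Gordienko and Minjárez-Sosa (1998). There, one parameter or one disturbance density is shared by all states, so the whole model improves together. Work on heavy-tailed rewards (e.g., Zhuang & Sui, 2021; Chen et al., 2026) bounds the regret of specially designed algorithms in finite MDPs. We know of no earlier result in which the number of moments needed for convergence depends on the discount factor.

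# 3 CONVERGENCE AND DIVERGENCE OF INDIRECT ADAPTIVE ASYNCHRONOUS VI

Our first result places no restriction on the transition structure or on how the schedule depends on the data.

**Theorem 1** *With probability one, $V_t(i)\to V^*(i)$ for every state $i$, provided that*

*1) the schedule is fair,*

*2) each action is executed infinitely often in each state, and*

*3) the MDP has $p$ moments for some $p>1$ satisfying*

$$
\theta:=m\,\gamma^p\Big(\frac p{p-1}\Big)^p<1. \tag{1}
$$

*Furthermore, if (1) holds and every reward distribution has $p$th absolute moment at most $\sigma^p$, then for any schedule and any $u>0$,*

$$
\Pr\Big\{\sup_t|V_t(i)|>\|V_1\|_\infty+u\Big\}\le C(\sigma/u)^p, \tag{2}
$$

*where $C$ depends only on $m$, $\gamma$, and $p$.*

**Proof** See Appendix A.2.

For $m=1$, inequality (1) says that $p>1/(1-\gamma)$. The next result shows that a condition of this form is necessary. Let $\zeta(p)=\sum_{n\ge1}n^{-p}$, and let

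$$
\kappa=\ln2+\tfrac\pi4\ln\tfrac\pi4+\big(1-\tfrac\pi4\big)\ln\big(1-\tfrac\pi4\big)=0.173\ldots
$$

**Theorem 2** *Let $p>1$, and suppose that*

$$
m\,\gamma^p\max\{\zeta(p),e^\kappa\}>1. \tag{3}
$$

*Then there is an MDP with $m$ actions and a state $o$ such that*

*1) the rewards are i.i.d., independent of states and actions, and have a finite $p$th moment,*

*2) under uniformly random actions, the state process is irreducible and positive recurrent, and*

*3) along a single such trajectory, with $V_1=0$, there is a rule for choosing $B_t$ from the observations so far that, with probability one, is fair and gives $\limsup_tV_t(o)=\infty$.*

*When $m=1$, the rewards can instead be a deterministic function of the state for which the chain has $p$ moments.*

**Proof** See Appendix A.3.

With i.i.d. rewards, $V^*$ is simply a constant. When $m=1$, the estimated model finds this constant, so the failure is due to the order of the backups:

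**Theorem 3** *Let $m=1$, and let the data be one trajectory of an irreducible positive recurrent chain whose reward is integrable in the stationary regime. Then, for every $\gamma<1$ and every $i$, $V_t^*(i)\to V^*(i)$ with probability one.*

**Proof** See Appendix A.4.

Let $p_c$ be the infimum of those $p>1$ for which conditions 1 and 2 of Theorem 1 ensure convergence in every MDP with $m$ actions and $p$ moments.

**Corollary** *For all $m$ and $\gamma$,*

$$
\frac{\kappa+\ln m}{\ln(1/\gamma)}\;\le\; p_c\;\le\;1+\frac{1+\ln m}{\ln(1/\gamma)}.
$$

*For $m=1$, also $p_c\le1/(1-\gamma)$, and $p_c=1+\gamma+o(\gamma)$ as $\gamma\to0$.*

**Proof** The lower bound follows from (3). The upper bounds follow from (1), using $\ln\frac p{p-1}\le\frac1{p-1}$. Finally, $\zeta(p)>1/(p-1)$, so for any fixed $0<c<1$, inequality (3) holds at $p=1+c\gamma$ when $\gamma$ is small. $\square$

# 4 DISCUSSION

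The bad schedule needs no knowledge of the MDP. Apart from occasional full sweeps, it backs up a state exactly when this would raise the state's value, as in the single-sided updates of Singh and Gullapalli (1993). Each entry then retains the most favorable of its sample means.

For one sample mean, the effect of such selection is classical and mild: the supremum of the means is integrable exactly when $E|R|\ln^+|R|<\infty$ (Burkholder, 1962; see also Davis, 1971). In VI, the selected means become the samples of the preceding states, and the effect compounds over the horizon.

The two constants in (3) describe two ways in which it compounds. A large value first met on the $n$th visit to a state can be retained with weight $1/n$, and summing $p$th powers over $n$ gives $\zeta(p)$. Alternatively, suppose a fair coin is tossed until a chosen face is ahead. The expected frequency of that face is then $\pi/4$, a well-known fact about the stopping problem of Chow and Robbins (1965). The timing of a backup therefore acts as a noisy binary channel of capacity $\kappa$, through which the schedule can steer toward one lucky reward among exponentially many. The factor $m$ reflects the familiar bias of maximizing over noisy action values (Thrun & Schwartz, 1993).

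The main difficulty in Theorem 1 is that cycles make the successors' values depend on a state's own observations. We remove this dependence by making the state absorbing, a device used for finite MDPs by Agarwal, Kakade, and Yang (2020). Our addition is to apply it recursively at increasing levels. Every state already removed then lies below the level being tested, so cycles contribute nothing to the bound.

Gullapalli and Barto assume that the estimates are bounded and convergent. In our examples each estimate has both properties, but the bound is not uniform over states. Clipping the reward estimates is a remedy if a bound on the mean rewards is known. It does not apply to the deterministic version of Theorem 2, in which every observed reward is exact.

The results also bear on finite MDPs. Under (1), inequality (2) limits the transient error independently of the number of states. Under (3), no such limit exists (see the end of Appendix A.3).

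# 5 EXAMPLES

ARTDP always backs up the current state $x_t$ and may back up any others, so condition 2 of Theorem 1 implies condition 1. The same holds for any version of prioritized sweeping that always backs up $x_t$. Consider a controlled queueing network with unlimited buffers, bounded changes in queue length per step, and polynomial holding costs. It has $p$ moments for every $p$. Under condition 2, both algorithms therefore converge on it for every $\gamma<1$.

The schedule of Theorem 2 sometimes skips the current state, and one might hope that ARTDP avoids the difficulty. Backing up the current state can change only the constant:

**Theorem 4** *There is an absolute constant $c>0$ with the following property. If $1<p<c/\ln(1/\gamma)$, there is an irreducible positive recurrent chain with deterministic rewards and $p$ moments on which ARTDP, run along one trajectory with $V_1=0$ and*

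$$
B_t=\{x_t\}\cup\{i:(T_tV_t)(i)>V_t(i)\},
$$

*gives $\limsup_tV_t(o)=\infty$ at some fixed state $o$ with probability one.*

**Proof** See Appendix A.5.

By Theorem 3, certainty equivalence converges on the chain that we construct.

# 6 CONCLUSIONS

Once the table can grow, freedom in the order of backups requires a number of reward moments proportional to the horizon. For a Markov chain with $\gamma=0.99$, seventeen moments are too few and any number above one hundred is enough.

Our bounds agree to first order as $\gamma\to0$ with one action, and as $m\to\infty$. We have not found the exact threshold. For one action and $\gamma\to1$, the limit points of $(1-\gamma)p_c$ lie between $\kappa$ and $1$. It would also be useful to know whether direct methods that replay stored experience in a data-dependent order have a similar threshold.

# APPENDIX

## A.1 NOTATION

1. Each pair $(i,a)$ has a *stack* of i.i.d. outcomes $(R^{ia}_l,Y^{ia}_l)$, $l\ge1$, each consisting of a reward and a successor. Different stacks are independent, and the $l$th execution of $a$ in $i$ returns the $l$th outcome. The law of $Y^{ia}_l$ is $P^a(i,\cdot)$.

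2. At step $t$, the agent acts in state $x_t$, receives $r_t$, updates its estimates, and backs up $B_t$. Estimates for untried pairs are zero. Theorem 1 also permits restarts and steps with no action. The counterexamples use neither.

3. Suppose the MDP has $p\ge1$ moments, and let $\rho>1$. Let $w(i)$ be the supremum over policies of $E\sum_{k\ge1}\rho^{1-k}(1+|r_k|^p)$, starting from $i$. Then $1\le w<\infty$. Considering policies that begin with $a$ gives
$$
E|R_1^{ia}|^p\le w(i),\qquad P^aw\le\rho w. \tag{4}
$$
If $\gamma^p\rho<1$, it follows that $|V^*|$ is at most a constant times $w^{1/p}$ and that $V^*$ satisfies Bellman's equation (Puterman, 1994, Section 6.10).

4. Let $\Delta(i)=\limsup_t|V_t(i)-V^*(i)|$. For the non-adaptive algorithm, choose $\rho<1/\gamma$. By induction, $|V_t|$ is at most a constant times $w$. Fairness and the reverse Fatou lemma give $\Delta\le\gamma\max_aP^a\Delta$. Iterating with (4) gives $\Delta=0$.

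5. We use the maximal inequality for sample means (Doob, 1953): if $Z_1,Z_2,\ldots$ are nonnegative and i.i.d., then $\Pr\{\sup_n\frac1n\sum_{l\le n}Z_l>v\}\le EZ_1/v$.

6. We use the coding theorem of Shannon (1948). Suppose bits are transmitted correctly with probability $\beta$, independently, and let $0<\kappa'<\ln2+\beta\ln\beta+(1-\beta)\ln(1-\beta)$. For all large $h$, there are at least $e^{\kappa'h}$ codewords in $\{0,1\}^h$ and a map from $\{0,1\}^h$ to the codewords that recovers each transmitted codeword with probability at least $1/2$.

7. An irreducible chain with stationary distribution $\mu$ and deterministic rewards has $p$ moments if $\sum_j\mu(j)|r(j)|^p<\infty$, because $P^k(i,j)\le\mu(j)/\mu(i)$.

## A.2 PROOF OF THEOREM 1

We construct one random function that dominates the iterates of every schedule. Define

$$
(\Phi f)(i)=\max_a\,\sup_{n\ge1}\frac1n\sum_{l\le n}\big(|R^{ia}_l|+\gamma f(Y^{ia}_l)\big).
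$$

With probability one, $\Phi0$ is finite everywhere. The map $\Phi$ is monotone, and $\Phi(f+c)=\Phi f+\gamma c$ for constants $c$. By contraction, for finite $D\subseteq S$ and $u\ge0$ there is a unique function $U_{D,u}$ that equals $u$ outside $D$ and satisfies $U_{D,u}=\Phi U_{D,u}$ on $D$. It is nonnegative and depends only on the stacks of states in $D$.

We need a comparison principle. Suppose that $f$ and $g$ are bounded, that $f\ge\Phi f$ and $g=\Phi g$ on $D$, and that $f\ge g$ outside $D$. Then $f\ge g$ everywhere, since $\sup(g-f)^+\le\gamma\sup(g-f)^+$.

In particular, $U_{D,u}$ increases with $u$, and $U_{D,0}$ increases with $D$. The limit $U=\sup_DU_{D,0}$ satisfies $U=\Phi U$. With $b=\|V_1\|_\infty$, induction on $t$ gives, for every schedule,

$$
|V_t|\le b+U. \tag{5}
$$

Choose $\rho>1$ and $\epsilon>0$ with $\rho\theta+p\epsilon<1$, and put $C=mp\,\epsilon^{1-p}/(1-p\epsilon-\rho\theta)$.

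**Lemma 1** *If $w$ satisfies (4), then $\Pr\{U_{D,u}(i)>u\}\le Cw(i)u^{-p}$ for all finite $D$, all $i$, and all $u>0$.*

**Proof** We use induction on $|D|$, for all $i$ and $u$ together. The probability is zero if $i\notin D$, which covers $D=\emptyset$.

Let $i\in D$ and $W=U_{D\setminus\{i\},u}$. Then $W(i)=u$, and $W$ is independent of the stacks at $i$. If $(\Phi W)(i)\le u$, comparison gives $U_{D,u}(i)\le u$. So it suffices to bound $\Pr\{(\Phi W)(i)>u\}$.

For $v\ge u$, we have $W\le U_{D\setminus\{i\},v}$. The induction hypothesis therefore gives $\Pr\{W(j)>v\}\le Cw(j)v^{-p}$ for every $j$. Put $s=(p-1)/(p\gamma)$, which exceeds one by (1). Integrating over $v\ge su$,

$$
E\,(W(j)-su)^+\le\frac{Cw(j)(su)^{1-p}}{p-1}.
$$

Fix $a$, and let $Z_l=(|R^{ia}_l|-\epsilon u)^++\gamma\,(W(Y^{ia}_l)-su)^+$. Since $\gamma s=1-1/p$,

$$
|R^{ia}_l|+\gamma W(Y^{ia}_l)\le u-(1/p-\epsilon)u+Z_l .
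$$

Using (4) and $(x-y)^+\le x^py^{1-p}$,

$$
EZ_1\le w(i)u^{1-p}\Big(\epsilon^{1-p}+\frac{C\rho\gamma s^{1-p}}{p-1}\Big).
$$

Given $W$, the $Z_l$ are i.i.d. We apply item 5 of A.1 conditionally, take expectations, and sum over actions. Because $mp\gamma s^{1-p}/(p-1)=\theta$, this yields

$$
\Pr\{(\Phi W)(i)>u\}\le\frac{mp\,\epsilon^{1-p}+C\rho\theta}{1-p\epsilon}\,w(i)u^{-p}=Cw(i)u^{-p}.\qquad\square
$$

Since $U_{D,0}\le U_{D,u}$, letting $D$ increase to $S$ gives

$$
\Pr\{U(i)>u\}\le Cw(i)u^{-p}. \tag{6}
$$

Taking $w=\sigma^p$ and using (5) proves (2).

For convergence, take $w$ from item 3 of A.1. Choose $q\in(1,p)$ with $m\gamma^q\rho<1$, and let $G=1+U+|V^*|$. By (6), there is a constant $c$ with

$$
E\,G(i)^q\le c\,w(i)\quad\text{for all } i. \tag{7}
$$

Hence $P^aG$ is finite everywhere with probability one. We claim that, with probability one, as the number of executions of $(i,a)$ tends to infinity,

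$$
\sum_j|\hat P^a_t(i,j)-P^a(i,j)|\,G(j)\to0. \tag{8}
$$

The function $G$ depends on the stacks at $i$, so we first replace it. Let $U'=\sup_{D\not\ni i}U_{D,0}$ and $G'=1+U'+|V^*|$, which are independent of those stacks. Comparison on $D\setminus\{i\}$ gives $U_{D,0}\le U_{D\setminus\{i\},0}+U_{D,0}(i)$. Therefore

$$
G'\le G\le(1+U(i))\,G'.
$$

The strong law, applied conditionally on $G'$, gives $(\hat P^a_tG')(i)\to(P^aG')(i)<\infty$. The individual frequencies also converge. Scheffé's lemma now gives (8) with $G'$ in place of $G$, and (8) follows.

The reward estimates converge as well. By (5) and (8), at the times when $i$ is backed up,

$$
|V_{t+1}(i)-V^*(i)|\le\gamma\max_a\sum_jP^a(i,j)|V_t(j)-V^*(j)|+o(1).
$$

Since $|V_t-V^*|\le(1+b)G$, fairness and the reverse Fatou lemma give $\Delta\le\gamma\max_aP^a\Delta$. Put $\Lambda=\sum_aP^a$. By Jensen's inequality, $\Delta^q\le\gamma^q\Lambda\Delta^q$. Thus, for every $k$,

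$$
\Delta(i)^q\le(1+b)^q\,\gamma^{qk}(\Lambda^kG^q)(i).
$$

By (4) and (7), $\gamma^{qk}(\Lambda^kG^q)(i)$ has expectation at most $c(m\gamma^q\rho)^kw(i)$. This is summable in $k$, so these variables tend to zero with probability one, and $\Delta=0$. All the exceptional events depend only on the stacks, so one null set serves for every schedule. $\square$

## A.3 PROOF OF THEOREM 2

Choose $\alpha>p$ such that (3) holds with $\alpha$ in place of $p$. All rewards have the law $\Pr\{R>u\}=u^{-\alpha}$, $u\ge1$.

A *network of depth $d$* is a finite set of states in layers $0,\ldots,d$. Layer $0$ is a single root from which all states are reachable, and every action in a layer $k<d$ leads into layer $k+1$. Fix an action $a_0$ and an integer $N$. Define the *score* by $W(i)=R_1^{ia_0}$ in layer $d$, and elsewhere by

$$
W(i)=\gamma\max_a\max_{n\le N}\frac1n\sum_{l\le n}W(Y^{ia}_l).
$$

**Lemma 2** *There are $N$, $c>0$, and $\lambda>1$ such that, for all large $d$, some network of depth $d$ has $E\,W(\mathrm{root})\ge c\lambda^d$.*

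**Proof** *Case 1: $m\gamma^\alpha\zeta(\alpha)>1$.* Choose $N$ and $\lambda$ with

$$
1<\lambda^\alpha<\chi:=m\gamma^\alpha\sum_{n\le N}n^{-\alpha}.
$$

Choose $\delta\in(0,1)$ such that $1-e^{-\chi y}\ge\lambda^\alpha y$ for $0\le y\le\delta$. Let $X_0$ have the reward law. Let $X_{k+1}$ be obtained by applying the score recursion to $mN$ independent copies of $X_k$. We claim that

$$
\Pr\{X_k>u\}\ge(\lambda^k/u)^\alpha\quad\text{whenever }(\lambda^k/u)^\alpha\le\delta .
$$

This holds for $k=0$. For the induction step, put $y=(\lambda^k/u)^\alpha\le\delta$ and keep only the last term of each average. These $mN$ terms are independent, so

$$
\Pr\{X_{k+1}>u\}\ge1-\exp\Big(-m\sum_{n\le N}\Pr\{X_k>nu/\gamma\}\Big)\ge1-e^{-\chi y}\ge\lambda^\alpha y .
$$

This proves the claim, and hence $EX_d\ge\delta^{1-1/\alpha}\lambda^d$.

Take as the network a $K$-ary tree in which every action leads to a uniformly random child. For large $K$, with probability at least $1/2$, the $mN$ draws are distinct at every state that enters the root's score. Given this event, the score has the law of $X_d$.

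*Case 2: $m\gamma^\alpha e^\kappa>1$.* Toss a fair coin until the first time $\tau$ at which a chosen face is ahead. Its frequency is then $\frac12+\frac1{2\tau}$. The first-passage generating function $Ez^\tau=(1-\sqrt{1-z^2})/z$ gives

$$
E\frac1\tau=\int_0^1\frac{1-\sqrt{1-z^2}}{z^2}\,dz=\frac\pi2-1 .
$$

So the expected frequency $\beta_N$ at time $\min(\tau,N)$ tends to $\pi/4$. Choose $0<\kappa'<\kappa$ with $\lambda:=\gamma(me^{\kappa'})^{1/\alpha}>1$. Choose $N$ so that item 6 of A.1 applies to $\beta_N$ and $\kappa'$, and take a code of length $h=d-1$.

The states in layer $k\le h$ are the words $(a_1,z_1,\ldots,a_k,z_k)$. For $k<h$, action $a$ appends $a$ and a fair bit. From layer $h$, every action leads to the terminal state consisting of $(a_1,\ldots,a_h)$ and the codeword decoded from $(z_1,\ldots,z_h)$.

There are at least $(me^{\kappa'})^h$ terminal states. Their largest score $R^*$ is therefore at least $(me^{\kappa'})^{h/\alpha}$ with probability at least $1/2$. Condition on the terminal stacks, and let $(a^*,z^*)$ be the terminal state with score $R^*$.

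Walk from the root as follows. For the $k$th move, $k\le h$, read the stack of action $a_k^*$ until the bit $z_k^*$ is ahead or $N$ outcomes have been read. Then follow a uniformly chosen outcome among those read. By the score recursion, $W(\mathrm{root})$ is at least $\gamma^dR^*$ times the probability, given all the stacks, that the walk ends at $(a^*,z^*)$.

Each move reads a new stack. Averaged over these stacks, the bits followed agree with those of $z^*$ independently with probability $\beta_N$. The walk thus ends at $(a^*,z^*)$ with probability at least $1/2$, and $E\,W(\mathrm{root})\ge\gamma\lambda^{d-1}/4$. $\square$

**Arranging the order of the observations.** To realize the scores along one trajectory, we need deeper layers to be sampled first. From a network, form a *block* by giving each state in layer $k$ a label $(\ell_k,\ldots,\ell_{d-1})\in\{1,\ldots,L\}^{d-k}$. Transitions follow the network and delete the first coordinate of the label. The block is entered at a root with a uniformly random label $\ell$.

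The suffixes of each $\ell$ determine a copy of the network. Its root score $W_\ell$ has the original law. Call $\ell$ *ordered* if, for each $k<d$, every state-action pair in layer $k+1$ of this copy is executed $N$ times before layer $k$ of the copy is first visited.

Under uniformly random actions, a passage through the block visits layer $k$ of the copy with probability $L^{k-d}$. It executes a given pair in layer $k+1$ with probability at least $c'L^{k+1-d}$, where $c'>0$ does not depend on $L$. Considering the first $\lfloor L^{d-k-1/2}\rfloor$ passages shows that $\Pr\{\ell\text{ is ordered}\}\to1$ as $L\to\infty$. We can therefore choose an integer $J_d$, and then $L$, such that

$$
Z=L^{-d}\sum_\ell\min(W_\ell,J_d)\,\mathbf 1\{\ell\text{ is ordered}\}
$$

satisfies $EZ\ge c\lambda^d/2$.

**The MDP.** For each large $d$, take $J_d$ disjoint blocks of depth $d$. Let $\omega_d$ be probabilities proportional to $\lambda^{-d}$. From the initial state $o$, every action enters each block of depth $d$ with probability $\omega_d/J_d$. Every terminal state leads back to $o$. The process is irreducible, and its return time to $o$ has an exponential tail.

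The variables $(\omega_d/J_d)Z$ of the different blocks are independent and lie in $[0,1]$. Their means have an infinite sum. Consequently,

$$
\sum_{\text{blocks}}(\omega_d/J_d)\,Z=\infty\quad\text{with probability one.} \tag{9}
$$

**The schedule.** Perform a full sweep, $B_t=S$, whenever $V_t(o)$ exceeds the number of earlier sweeps. Otherwise let $B_t=\{i:(T_tV_t)(i)>V_t(i)\}$. Only visited states change value, and all values are nonnegative.

Suppose there are only finitely many sweeps. After the last one, $V_t(o)$ stays bounded and $V_{t+1}=\max(V_t,T_tV_t)$. Consider an ordered label $\ell$ in a block that has not been entered by then.

We claim that each state $i$ of this copy has value at least $W(i)$ once all its actions have been executed $N$ times. In layer $d$, this follows from the step at which $a_0$ is first executed. In layer $k<d$, the claim for layer $k+1$ and the ordering show that all successors have reached their scores before $i$ is visited. The $n$th execution of $a$ therefore makes the value of $i$ at least $\frac\gamma n\sum_{l\le n}W(Y_l^{ia})$. Values never decrease, so the claim follows.

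Now apply Fatou's lemma to $V_{t+1}(o)\ge\gamma\sum_j\hat P_t^{a_0}(o,j)V_t(j)$. It shows that $\liminf_tV_t(o)$ is at least $\gamma$ times the sum (9) with finitely many terms removed. This contradicts boundedness. So there are infinitely many sweeps, which means both that the schedule is fair and that $\limsup_tV_t(o)=\infty$.

**Deterministic rewards.** For $m=1$, draw one reward independently for each state and repeat it on every visit. The scores use only first rewards, so the argument is unchanged. Also, $\sum_i\mu(i)r(i)^p$ has finite expectation. By Fubini's theorem and item 7 of A.1, almost every reward function drawn in this way has the required properties. $\square$

To obtain finite examples, use only $J$ equally likely blocks of one depth $d$, and omit the sweeps. Then $\liminf_tV_t(o)$ is at least $\gamma$ times the average of $J$ independent copies of $Z$. For large $d$ and $J$, this exceeds any given level with probability arbitrarily close to one.

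## A.4 PROOF OF THEOREM 3

Let $\mu$ be the stationary distribution, so that $V^*\in L^1(\mu)$. Let $n_t$ be the row vector of visit counts through step $t$. Arrivals at a state exceed departures from it only at $x_{t+1}$, so $n_t\hat P_t\le n_t+\mathbf 1_{x_{t+1}}$. By induction, $(n_t\hat P_t^k)(j)\le n_t(j)+k$. Hence

$$
n_t(i)\sum_{k\ge0}\gamma^k\hat P_t^k(i,j)\le\frac{\max(n_t(j),1)}{(1-\gamma)^2}.
$$

Put $\delta_t=\hat r_t+\gamma\hat P_tV^*-V^*$, so that $V_t^*-V^*=\sum_k\gamma^k\hat P_t^k\delta_t$. The only state with count zero that the estimated model can reach from a visited state is $x_{t+1}$, and $\delta_t=-V^*$ at states with count zero. Therefore

$$
(1-\gamma)^2\,\frac{n_t(i)}t\,|V_t^*(i)-V^*(i)|\le\sum_j\frac{n_t(j)}t|\delta_t(j)|+\frac{|V^*(x_{t+1})|}t .
$$

The last term tends to zero by the ergodic theorem. Each $\delta_t(j)$ tends to zero by the strong law. The part of the sum outside a finite set $F$ is at most

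$$
\frac1t\sum_{s\le t}\mathbf 1\{x_s\notin F\}\big(|r_s|+|V^*(x_s)|+|V^*(x_{s+1})|\big).
$$

This converges to its stationary expectation, which tends to zero as $F$ increases to $S$. Since $n_t(i)/t\to\mu(i)>0$, the theorem follows. $\square$

## A.5 PROOF OF THEOREM 4

All rewards and values will be nonnegative. We use two properties of the schedule:

$$
V_{t+1}\ge T_tV_t,\qquad V_{t+1}(i)\ge V_t(i)\ \text{ unless } i=x_t. \tag{10}
$$

The idea is to store favorable values in states that are seldom revisited.

**The chain.** For each $d\ge2$ there is one block, with a parameter $M$ that is a large multiple of $5^d$. At stage $k=0,\ldots,d-1$ it has *coin* states $(z,\ell)$, where $z\in\{0,1\}^k$ and $1\le\ell\le(2/5)^kM$. Each coin has $M$ *relay* states of its own, which lead to it deterministically.

From the initial state $o$, with probability $\omega_d$ proportional to $d^{-3}$, the chain moves to a uniformly random relay at stage $0$ of block $d$. A coin appends a fair bit to $z$ and moves to a uniformly random relay of the next stage with the new word. At the last stage it moves instead to an *exit* state $z\in\{0,1\}^d$, which leads to $o$. The chain is irreducible and positive recurrent.

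Let $\eta>0$ be an absolute constant, fixed below. Exits with at least $(\frac12+\eta)d$ ones have reward $e^{2\eta^2d/p}$, and all other states have reward zero. Call an excursion from $o$ a *trial*. By Hoeffding's inequality, the expected sum of $r^p$ over a trial is at most one. So the chain has $p$ moments by item 7 of A.1.

**A walk through the data.** Fix $d$, and let $n=\lceil M/\omega_d\rceil$. The walk carries two trial numbers: a current trial $\nu$ and a deadline $\tau\ge\nu$. Initially $\nu$ is uniform on $\{1,\ldots,n\}$ and $\tau=n$. The walk fails unless trial $\nu$ enters block $d$. At each stage it does the following.

1. It follows trial $\nu$ through its relay to its coin. Let $\phi$ be the first trial other than $\nu$ that visits this coin. Call the stage *free* if $\nu<\phi\le\tau$.
2. If the stage is free and trial $\nu$ draws the bit $0$ there, the new deadline is $\tau'=\phi$. Otherwise it is $\tau'=\nu$.
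3. The new current trial is chosen uniformly among the trials up to $\tau'$ that visit the coin. The walk follows that trial out of the coin.

Call a stage *clean* if, among the first $2n$ trials, only $\nu$ visits the relay used, and any two visits to the coin are more than $2d+1$ trials apart. Let $F$ be the probability, given the trajectory, that the walk enters the block, has only clean stages, and ends at a rewarded exit.

Let $t(\tau)$ be the last step of trial $\tau$. Let $h(i)$ be the number of transitions from $i$ to an exit of this block, and put $v(i,\tau)=V_{t(\tau)+1+h(i)}(i)$. Each trial lasts at least one step, so (10) gives the following.

- At a clean stage, $v(\text{relay},\tau)\ge v(\text{relay},\tau')\ge\gamma\,v(\text{coin},\tau')$.
- At a clean stage, $v(\text{coin},\tau')$ is at least $\gamma$ times the average of $v(\cdot,\tau')$ over the successors observed through trial $\tau'$.
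- At the exit reached, $v$ is at least the reward.
- In the estimate used for $v(o,n)$, each of the first $n$ transitions from $o$ has weight at least $1/(2n)$.

Backward induction along the walk gives

$$
v(o,n)\ge\tfrac12\gamma^{2d+1}e^{2\eta^2d/p}F. \tag{11}
$$

**The limit $M\to\infty$.** A trial visits a given coin of stage $k$ with probability $\lambda_k=\omega_d(5/4)^k/M$. Keep $d$ fixed, and reveal the first $2n$ trials stage by stage, only as far as the walk requires.

The label of the next coin is fresh and uniform. The number of trials already met is bounded in probability, and each of them, other than the current one, visits this coin with probability $O(1/M)$. The remaining trials are known only to have missed at most $d$ earlier coins. They therefore visit this coin independently with probability $\lambda_k(1+O(1/M))$. The bits drawn there are independent and fair.

Thus the trial numbers of the other visitors, multiplied by $\lambda_k$, converge to a Poisson process of rate one, independently at each stage. All stages are clean with probability tending to one. The same argument, applied to two walks run on the same trajectory, shows that they are independent in the limit. Let $q_d$ be the probability that the limiting walk, given that it enters the block, ends at a rewarded exit. Then $EF\to\omega_dq_d$ and $EF^2\to(\omega_dq_d)^2$, so

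$$
F\to\omega_dq_d\quad\text{in probability.} \tag{12}
$$

**The limiting walk is biased.** Let $s_k$ be the limiting value of $\lambda_k\nu$ on arrival at stage $k$. Then $s_0$ is uniform on $(0,1)$, and $s_{k+1}=\frac54s'$, where $s'$ is the point chosen in step 3. Let $\xi$ be the first Poisson point at stage $k$.

If $\xi>s_k$, then $s_k\le s'\le\xi$. If $\xi<s_k$, then $s'\ge\xi$, and with probability at least $1/2$ the walk chooses an earlier point, which is uniform on $(0,s_k)$. Since $E\xi=1$ and $E\xi^{-1/2}=\sqrt\pi$,

$$
Es_{k+1}\le\tfrac54\big(\tfrac34Es_k+1\big),\qquad Es_{k+1}^{-1/2}\le\sqrt{\tfrac45}\,\big(Es_k^{-1/2}+\sqrt\pi\big).
$$

By induction, both expectations are at most $20$. Hence $s_k\in[80^{-2},80]$ with probability at least $1/2$.

Given $s_k=s$, with probability $se^{-s}/4$ there is exactly one earlier point, it lies below $s/2$, and it is chosen. The next stage is then free if its first Poisson point lies in $(5s/8,5s/4)$. So every stage after the first is free with probability at least

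$$
c_1=\frac18\min_{80^{-2}\le s\le80}se^{-s}\big(e^{-5s/8}-e^{-5s/4}\big)>0 .
$$

The bit followed is $1$ with probability $5/8$ at a free stage and $1/2$ at any other stage. Set $\eta=c_1/32$. The expected number of ones is at least $d/2+c_1(d-1)/8\ge(\frac12+2\eta)d$. There are at most $d$ ones, so $q_d\ge\eta$.

By (12), we can choose $M$ for each block so that $\Pr\{F<\omega_d\eta/2\}\le2^{-d}$. The law of $F$ does not depend on the choices made for other blocks. By (11) and the Borel–Cantelli lemma, with probability one,

$$
\sup_tV_t(o)\ge\tfrac14\eta\,\omega_d\,\gamma^{2d+1}e^{2\eta^2d/p}\quad\text{for all large } d.
$$

The right side tends to infinity when $p\ln(1/\gamma)<\eta^2$. Each $V_t(o)$ is finite, so the theorem holds with $c=\eta^2$. $\square$
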